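# Agnostic learning under arbitrary distributions of bounded total correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blais, O'Donnell, and Wimmer [BOW08] proved that polynomial regression agnostically learns functions of threshold functions under every product distribution on $X_1\times\cdots\times X_n$. They asked what can be done when the attributes are far from independent. We give an algorithm for *every* distribution, with a running time governed by the total correlation $\tau=\sum_i H(\boldsymbol x_i)-H(\boldsymbol x)$. It learns functions of $k$ threshold functions to error $\mathrm{Opt}+\epsilon$ in time $N^{O(k^5(\tau+1)/\epsilon^3)}$, where $N=\sum_i|X_i|$. The distribution is unknown, and nothing is assumed about its marginals or the form of its dependencies. The earlier bound was doubly exponential in $\tau$ and required a density of at most $e^{\tau}$ relative to a product distribution.

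Polynomial approximation alone cannot give this result. We multiply the usual monomials by a short list of complex "phases" found from unlabeled data. The main steps are a randomized procedure that locates a phase from an exponentially small overlap, and an application of Mann's theorem on sumsets which shows that this procedure reaches every phase that is needed.

## 1 Introduction

We consider binary classification over a finite instance space $\mathcal X=X_1\times\cdots\times X_n$. We assume each $|X_i|\ge2$ and write $N=\sum_i|X_i|$. Call a function $u(x)=u_1(x_1)\cdots u_n(x_n)$ a *phase* if each $u_i$ takes values on the complex unit circle. This paper analyzes the following algorithm.

> 1. Estimate the marginal distribution of each attribute.
> 2. Using unlabeled examples, grow a short list of phases near which the Fourier transform of the data is large.
> 3. Take as features the low-degree monomials in the one-out-of-$k$ encoding, multiplied by products of a few listed phases.
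> 4. Down-weight outliers, fit the labels by $L_1$ regression, and threshold the result.

When the list contains only the constant $1$, this is essentially the polynomial regression algorithm of [KKMS05, BOW08]. We will show that the additional phases compensate for arbitrary dependence among the attributes. The cost is an exponent linear in the amount of dependence.

### 1.1 The learning model

Examples $(\boldsymbol x,\boldsymbol y)\in\mathcal X\times\{-1,1\}$ are drawn independently from an unknown distribution, whose marginal on $\mathcal X$ is $\mathcal D$. Let $\mathrm{err}(h)=\Pr[h(\boldsymbol x)\ne\boldsymbol y]$. A *threshold function* has the form $\mathrm{sgn}(\sum_i w_i(x_i))$ with arbitrary $w_i:X_i\to\mathbb R$. Let $\mathcal C_k$ be the class of all Boolean functions of $k$ threshold functions, and let $\mathrm{Opt}=\min_{f\in\mathcal C_k}\mathrm{err}(f)$. To *agnostically learn* $\mathcal C_k$ is to output, given $\epsilon\in(0,1/2]$, a hypothesis of error at most $\mathrm{Opt}+\epsilon$.

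We measure dependence by the *total correlation*
$$\mathrm{TC}(\mathcal D)=\sum_iH(\boldsymbol x_i)-H(\boldsymbol x)=\min_{\Pi\text{ product}}\mathrm{KL}(\mathcal D\,\|\,\Pi).$$
Logarithms are natural, and the minimum is attained by the product of the marginals. Total correlation is zero exactly for product distributions. If $\mathcal D\le C\Pi$ pointwise for some product distribution $\Pi$, then $\mathrm{TC}(\mathcal D)\le\ln C$.

Our algorithms succeed with probability $1-\delta$ at the cost of a factor $\mathrm{polylog}(1/\delta)$, which we suppress. Running times count real arithmetic operations, including square roots and Gaussian draws.

### 1.2 Where polynomial regression stops working

Kalai, Klivans, Mansour, and Servedio [KKMS05] showed that $L_1$ regression agnostically learns any class with low-degree polynomial approximations. Blais, O'Donnell, and Wimmer [BOW08] obtained such approximations for $\mathcal C_k$ under all product distributions. For $\mathcal D\le C\Pi$, their Theorem 5.3 gives time $N^{O(C^2k^2/\epsilon^4)}$. On $\{0,1\}^n$ this is slower than exhaustive learning once $C=\sqrt n$, although the total correlation is then at most $\frac12\ln n$. The loss is inherent in polynomial approximation: Proposition 5.3 shows that degree $C^{\Omega(1)}$ can be necessary. Feldman and Kothari [FK15] found a similar obstruction for symmetric distributions.

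Later work on dependent discrete attributes has relied on specific structure, such as permutation invariance [Wim10, FK15] or a well-behaved graphical model [CGMV26, FYYZ26]. Without assumptions, the known algorithms take subexponential time [Sub26], and polynomial time is unlikely [Dan16].

The closest work concerns continuous data. Diakonikolas, Kane, and Ma [DKM26] handle reweightings of log-concave measures. Diakonikolas, Iakovidis, Kane, and Ma [DIKM26] sharpen this for reweightings of the standard Gaussian. For density at most $C$ relative to the Gaussian, they learn functions of $k$ halfspaces in time $n^{D}\exp((D\log (C/\epsilon))^{O(D)})$, with $D=\mathrm{poly}(k/\epsilon)$. Their exponent of $n$ is independent of $C$, which ours is not. Both papers cut space into convex cells and use the geometry of the reference measure inside a cell. General product spaces have no comparable geometry.

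As far as we know, no quasipolynomial-time agnostic learner has been published even for one threshold function under all distributions on $\{0,1\}^n$ with $n-O(\log n)$ bits of entropy.

### 1.3 Overview of the learning results

Our main result is the following.

**Theorem 4.5** *Given $\tau$, one can agnostically learn $\mathcal C_k$ under every unknown distribution $\mathcal D$ with $\mathrm{TC}(\mathcal D)\le\tau$, using time and examples $N^{O(k^5(\tau+1)/\epsilon^3)}$.*

The time is polynomial when $k$, $1/\epsilon$ and $\tau$ are constant, and quasipolynomial when they are polylogarithmic in $N$. For example, $\mathcal D$ may be any product distribution conditioned on any event of probability $\exp(-\mathrm{polylog}\,N)$. The learner need not know the product distribution or the event, and the event need not have a short description.

When a dominating product distribution is known, Theorem 4.4 gives time $N^{O(k^4\epsilon^{-2}\log(Ck/\epsilon))}$. For one threshold function, this lowers the exponent of [BOW08] from $C^2/\epsilon^4$ to $\log(C/\epsilon)/\epsilon^2$.

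Section 5 gives two extensions. The first achieves error $(1+\alpha)\mathrm{Opt}+\epsilon$ with an exponent logarithmic in $1/\epsilon$, under every product distribution and every distribution dominated by one. The second allows real-valued attributes, with no moment or anti-concentration assumption.

### 1.4 Outline of the proof

Write $e(t)=\exp(\sqrt{-1}\,t)$, and let $\mathrm{sgn}\,\theta(x)$ be a threshold function. It is well approximated by a combination of the phases $e(s\theta)$ with $|s|=O(M)$, where $1/M$ is the first scale at which $\theta$ is anti-concentrated under $\mathcal D$. The number $M$ may be exponential in $N$, and these phases may have very high degree.

Section 2 introduces a distance between phases. It shows that a small set of phases covering all the $e(s\theta)$ supplies enough features for regression.

Section 3 gives a local search procedure. Starting from a known phase, it finds any moderately distant phase with a large mean under $\mathcal D$, up to a much smaller distance.

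Section 4 shows that local search suffices. Since $\theta$ is concentrated at every scale above $1/M$, the integers $s<M$ for which $e(s\theta)$ has a large mean are dense in every initial interval. By Mann's theorem, each of them is a sum of a few smaller ones. We can therefore reach them all by multiplying phases already found and searching locally. A packing bound keeps the list at size $\mathrm{poly}(Ck/\epsilon)$, however many scales are crossed.

Pruning a list by a Parseval-type bound goes back to Goldreich and Levin [GL89]. Bakshi et al. [BBK+24] maintain a similar cover of quantum product states, extending it one coordinate at a time. Their exponent is polynomial in the inverse overlap, whereas we need it to be logarithmic. Sumsets of Fourier level sets appear in Halász's work on anti-concentration [Hal77].

## 2 Product spaces and phases

Fix a product distribution $\Pi=\pi_1\times\cdots\times\pi_n$. Functions are complex-valued. The inner product $\langle f,g\rangle=\mathbf E[f\bar g]$ and the norms $\|f\|=\|f\|_2$ and $\|f\|_1$ always refer to $\Pi$. For any other measure $\mu$ we write $\mu(f)=\sum_x\mu(x)f(x)$.

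We assume that every $\pi_i(a)\ge1/N^2$. This is arranged by *smoothing*: replace $\pi_i$ by $(1-\frac1N)\pi_i+\frac1N\cdot\mathrm{uniform}$. Since $n\le N/2$, the old product distribution is at most twice the new one.

### 2.1 Orthogonal decomposition

We use the decomposition $f=\sum_{S\subseteq[n]}f^S$ of [BOW08, Section 2]. Put $f^{\le d}=\sum_{|S|\le d}f^S$ and $f^{>d}=f-f^{\le d}$, and say that $f$ has *order $d$* if $f=f^{\le d}$. For any $\rho>0$ let $T_\rho f=\sum_S\rho^{|S|}f^S$.

Choose a real orthonormal basis of each $L^2(\pi_i)$ containing $1$. The products $\chi$ with at most $d$ nonconstant factors form an orthonormal basis for the functions of order $d$. There are at most $N^d$ of them, and each is bounded by $N^d$. In particular, a function $p$ of order $d$ satisfies $\max|p|\le N^{2d}\|p\|$.

### 2.2 The distance between phases

**Definition 2.1** *The distance between phases $u$ and $v$ is*
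$$\mathrm{dist}(u,v)=\Big(\sum_i\min_{|c|=1}\|u_i-cv_i\|^2\Big)^{1/2}.$$
*The length of $u$ is $\mathrm{len}(u)=\mathrm{dist}(u,1)$.*

This is a pseudometric, and it is invariant under multiplication by a phase. Hence $\mathrm{dist}(uu',vv')\le\mathrm{dist}(u,v)+\mathrm{dist}(u',v')$. Writing $m_i=|\mathbf Eu_i|$ and $\sigma_i^2=1-m_i^2$, we have $\mathrm{len}(u)^2=\sum_i2(1-m_i)$, and so
$$\tfrac12\mathrm{len}(u)^2\le\sum_i\sigma_i^2\le\mathrm{len}(u)^2.\tag{1}$$

Multiplying by a long phase moves a low-order function almost entirely to high orders. Multiplying by a short phase raises the order only a little.

**Proposition 2.2** *Let $u$ be a phase, and let $p,q$ have order $d'$ and norm at most $1$. Then*

*(a)* $|\langle up,q\rangle|\le16^{d'}e^{-\mathrm{len}(u)^2/8}$;

*(b)* $\|(up)^{>d}\|\le2^{-d}4^{d'}e^{4\,\mathrm{len}(u)^2}$ *for every $d$.*

**Proof:** The operator $T_\alpha uT_\beta$ is a tensor product. Split $L^2(\pi_i)$ into constants and mean-zero functions, and drop the index $i$. The blocks of the $i$th factor have norms at most the entries of
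$$\begin{pmatrix}m&\beta\sigma\\ \alpha\sigma&\alpha\beta\end{pmatrix}.$$
The norm of the factor is therefore at most the norm of this matrix.

For (a), take $\alpha=\beta=1/4$. Subtract the matrix from $(1-\sigma^2/4)I$. Since $m\le1-\sigma^2/2$, the diagonal entries of the difference are at least $\sigma^2/4$ and $11/16$, so the difference is positive semidefinite. The matrix thus has norm at most $1-\sigma^2/4$. By (1), $\|T_{1/4}uT_{1/4}\|\le e^{-\mathrm{len}(u)^2/8}$. Apply this to $T_4p$ and $T_4q$, which have norm at most $4^{d'}$.

For (b), take $\alpha=2$ and $\beta=1/4$. For $a,b\ge0$,
$$(a+\sigma b/4)^2+(2\sigma a+b/2)^2\le(1+4\sigma^2)a^2+\tfrac52\sigma ab+\tfrac5{16}b^2\le(1+8\sigma^2)(a^2+b^2).$$
Hence $\|T_2uT_{1/4}\|\le e^{4\,\mathrm{len}(u)^2}$. Apply this to $T_4p$ and use $\|g^{>d}\|\le2^{-d}\|T_2g\|$. □

### 2.3 Band-limited functions

The next theorem turns a cover of phases into a feature space. Its degree bound does not depend on the bandwidths $M_j$.

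**Theorem 2.3** *Let $\theta(x)=\sum_i\theta_i(x_i)$ with $\theta_i:X_i\to\mathbb R^k$, and let $M_1,\dots,M_k$ be positive integers. Let $\mathcal Z$ be a set of phases such that $e(t\cdot\theta)$ is within distance $R$ of $\mathcal Z$ for every $t\in\mathbb Z^k$ with all $|t_j|\le2M_j-2$. Let*
$$A(y)=\sum_{s\in\mathbb Z^k:\ |s_j|<M_j}c_s\,e(s\cdot y)$$
*satisfy $|A|\le1$ on $\mathbb R^k$. Put $K=16^k|\mathcal Z|e^{4R^2}$. Then for each $\xi\in(0,1)$ there are functions $p_z$ of order $d=O(\log(K/\xi))$ with*
$$\sum_{z\in\mathcal Z}\|p_z\|\le K\qquad\text{and}\qquad\Big\|A(\theta)-\sum_{z\in\mathcal Z}zp_z\Big\|\le\xi.$$

**Proof:** *Splitting the spectrum.* Draw independently $\boldsymbol x',\boldsymbol x''\sim\Pi$, a uniformly random $\boldsymbol I\subseteq[n]$, and $\boldsymbol U\in[-\pi,\pi]^k$. The coordinates of $\boldsymbol U$ are independent, and $\boldsymbol U_j$ has the Fejér density with Fourier coefficients $(1-|s|/M_j)_+$. Put
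$$\boldsymbol Y=\boldsymbol U+\sum_{i\in\boldsymbol I}\big(\theta_i(\boldsymbol x_i')-\theta_i(\boldsymbol x_i'')\big).$$
For $s\in\mathbb Z^k$,
$$\psi(s):=\mathbf E\,e(s\cdot\boldsymbol Y)=\prod_j\Big(1-\frac{|s_j|}{M_j}\Big)_+\ \prod_i\frac{1+|\mathbf E\,e(s\cdot\theta_i)|^2}{2}\ \ge0.$$
Let $Z=\sum_s\psi(s)$. With $\Phi_t(y)=A(y)e(-t\cdot y)$, define
$$g_t(x)=\mathbf E\,\Phi_t(\theta(x)+\boldsymbol Y)=\sum_sc_s\,\psi(s-t)\,e((s-t)\cdot\theta(x)).$$
Then
$$A(\theta)=\frac1Z\sum_te(t\cdot\theta)\,g_t.\tag{2}$$
Only those $t$ with all $|t_j|\le2M_j-2$ contribute, and there are at most $4^k\prod_jM_j$ of them.

*The total weight.* At least $2^{-k}\prod_jM_j$ points $s$ satisfy $0\le s_j\le M_j/2$ for all $j$. For at least a $1/|\mathcal Z|$ fraction of them, $e(s\cdot\theta)$ is within $R$ of the same member of $\mathcal Z$. Subtract one of these points from all of them. Each difference $s$ has $|s_j|\le M_j/2$ and $\mathrm{len}(e(s\cdot\theta))\le2R$. By (1) and the inequality $1-\sigma^2/2\ge e^{-\sigma^2}$, it has $\psi(s)\ge2^{-k}e^{-4R^2}$. So the number of terms in (2), divided by $Z$, is at most $K$.

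*The tails of $g_t$.* Fix $I$, $x''$ and $U$, and regard $\Phi_t(\theta(x)+Y)$ as a function $H(x,x')$. It is bounded by $1$, and it is unchanged by exchanging $x_i$ with $x_i'$ for any $i\in I$. Let $h(x)=\mathbf E\,H(x,\boldsymbol x')$.

In the orthogonal decomposition of $H$ on $\mathcal X\times\mathcal X$, the component indexed by $(S,\emptyset)$ is $h^S$. By symmetry, the components indexed by $(S\setminus J,J)$ for $J\subseteq S\cap I$ all have the same norm. These indices are distinct for distinct pairs $(S,J)$, so
$$\sum_S2^{|S\cap I|}\|h^S\|^2\le1.$$
(This counting is the idea behind the maximal correlation bound of [DKS01]. Exchanging coordinates between two samples is also the device of [BOW08, Theorem 3.2].)

Now average over $I$, $x''$ and $U$. Since $\mathbf E\,2^{-|S\cap\boldsymbol I|}=(3/4)^{|S|}$, Cauchy–Schwarz gives
$$\|g_t^S\|^2\le(3/4)^{|S|}\,\mathbf E\big[2^{|S\cap\boldsymbol I|}\|h^S\|^2\big].$$
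Summing over $|S|>d'$ yields $\|g_t^{>d'}\|^2\le(3/4)^{d'}$.

*Truncation.* Write $e(t\cdot\theta)=z_tv_t$ with $z_t\in\mathcal Z$ and $\mathrm{len}(v_t)\le R$. Let $q_t=(v_tg_t^{\le d'})^{\le d}$, so that $\|q_t\|\le1$. By Proposition 2.2(b),
$$\|v_tg_t-q_t\|\le(3/4)^{d'/2}+2^{-d}4^{d'}e^{4R^2}.$$
This is at most $\xi/K$ for suitable $d',d=O(\log(K/\xi))$. Take $p_z=Z^{-1}\sum_{t:z_t=z}q_t$. □

### 2.4 Passing from $\Pi$ to $\mathcal D$

**Definition 2.4** *$\mathcal D$ is $(C,\eta)$-dominated by $\Pi$, where $C\ge1$, if $\mathcal D=\mathcal D_0+\mathcal D_1$ for nonnegative measures with $\mathcal D_0\le C\Pi$ and $\mathcal D_1(\mathcal X)\le\eta$.*

The learner does not know this decomposition, and a good approximation under $\Pi$ may be huge on $\mathcal D_1$. We deal with this using a version of the iterative filter of Klivans, Stavropoulos, Tian, and Vasilyan [KSTV25].

**Lemma 2.5** *Suppose $\mathcal D$ is $(C,\eta)$-dominated by a known $\Pi$. Given $\varphi_1,\dots,\varphi_m:\mathcal X\to[-B,B]$, let $\mathcal Q=\{\sum_jc_j\varphi_j:c_j\in[-B,B]\}$. With $\mathrm{poly}(N,m,B,C,1/\eta)$ operations and evaluations of the $\varphi_j$, one can find $\omega:\mathcal X\to[0,1]$ such that the measure $\mu=\omega\mathcal D$ has these properties.*

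*(a) $\mu(\mathcal X)\ge1-2\eta$.*

*(b) $\mu(q)\le2C\|q\|_1+\eta$ for all $q\in\mathcal Q$.*

*(c) Suppose $|f|\le1$ and $|P|\le1+q$ pointwise, with $q\in\mathcal Q$. If $\|P-f\|_1\le\eta/C$ and $\|q\|_1\le\eta/C$, then $\mu(|P-f|)\le7\eta$.*

**Proof:** Start with $\omega=1$, and write $\mu_0=\omega\mathcal D_0$ and $\mu_1=\omega\mathcal D_1$. Using fresh samples, estimate $\Gamma(q)=\mu(q)-2C\|q\|_1$ to within $\eta/4$ for all $q\in\mathcal Q$ simultaneously. Polynomially many samples suffice, by Hoeffding's inequality and a net of coefficient vectors. Maximize the estimate by linear programming. If the maximum is at most $3\eta/4$, stop; then (b) holds.

Otherwise we have found $q$ with $\Gamma(q)\ge\eta/2$. Multiply $\omega$ by $1-|q|/(mB^2)$ and repeat. This removes mass at least $(2C\|q\|_1+\eta/2)/(mB^2)$, of which at most $C\|q\|_1/(mB^2)$ comes from $\mu_0$. So at least half of all removed mass comes from $\mathcal D_1$. This proves (a), and shows that there are at most $4mB^2$ updates.

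For (c), we have $\mu(q)\le3\eta$ and $\mu_0(q)\ge-\eta$, so $\mu_1(q)\le4\eta$. Hence $\mu_1(|P-f|)\le\mu_1(2+q)\le6\eta$. Also $\mu_0(|P-f|)\le\eta$. □

## 3 Locating a phase from a small overlap

Suppose a known low-order function $G$ has relative overlap $e^{-\kappa}$ with an unknown phase $v$. We show how to guess $v$ to within squared distance $O(\kappa)$, even when its squared length is much larger than $\kappa$. The procedure contracts $G$ against random vectors, a familiar step in tensor decomposition [BKS15]. The analysis shifts the random vectors so that $v$ becomes the top eigenvector of their second moment.

**Theorem 3.1** *There is a randomized procedure that takes a nonzero function $G$ of order $d\ge1$, runs in time $N^{O(d)}$, and outputs a phase $v'$ with the following property. For every $\kappa\ge1$ and every phase $v$ with $\mathrm{len}(v)^2\le d$ and $|\langle G,v\rangle|\ge e^{-\kappa}\|G\|$,*
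$$\Pr\big[\mathrm{dist}(v',v)^2\le2048\kappa\big]\ge N^{-O(d)}.$$

**Proof:** The procedure is as follows.

1. Choose a uniformly random set $J\subseteq[n]$ of size at most $d$.
2. For $i\in J$ let $b_i=g_i/2$, where $g_i$ is a standard complex Gaussian vector in $L^2(\pi_i)$. For $i\notin J$ let $b_i=1+g_i/2$, where $g_i$ is a standard complex Gaussian vector in the mean-zero subspace. The $g_i$ are independent.
3. Compute $W_i(a)=\mathbf E\big[G(\boldsymbol x)\prod_{j\ne i}\overline{b_j(\boldsymbol x_j)}\ \big|\ \boldsymbol x_i=a\big]$ from the basis expansion of $G$.
4. Output $v_i'(a)=W_i(a)/|W_i(a)|$, with the value $1$ where $W_i(a)=0$.

Multiply each $v_i$ by a unimodular constant so that $m_i=\mathbf Ev_i\ge0$. At most $d$ coordinates have $m_i<1/2$. With probability at least $N^{-d}$, the set $J$ consists of exactly these coordinates. Assume that it does.

*A shifted distribution.* We first analyze the procedure with the means of the $b_i$ shifted. Let $\Sigma_ih=\mathbf E[\langle h,b_i\rangle b_i]$. We choose the shifts so that
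$$v_i\text{ is an eigenvector of }\Sigma_i\text{ with eigenvalue }\lambda_i\in[1,4],\text{ and all other eigenvalues lie in }[\tfrac1{16},\tfrac14].\tag{3}$$
For $i\in J$ take $b_i=v_i+g_i/2$. The eigenvalues are then $5/4$ and $1/4$.

For $i\notin J$ write $v_i=m_i(1+a_i)$. Here $a_i$ has mean zero and $\|a_i\|^2=\sigma_i^2/m_i^2\le\min(3,4\sigma_i^2)$. By continuity there is $t_i\in[0,1]$ with $(1-t_i)(1+t_i\|a_i\|^2)=1/4$. Take $b_i=1+t_ia_i+g_i/2$ and $\lambda_i=1+t_i\|a_i\|^2$. Then
$$\Sigma_i(1+a_i)=\lambda_i(1+t_ia_i)+a_i/4=\lambda_i(1+a_i).$$
If $a_i\ne0$, the determinant of $\Sigma_i$ on the span of $1$ and $a_i$ is $1/4$, so the other eigenvalue there is $1/(4\lambda_i)$. All remaining eigenvalues are $1/4$. This proves (3).

By (1), the shifts have total squared norm at most $5d$. Until the last step of the proof, expectations refer to the shifted distribution.

*The second moment.* Let $F=\langle G,b_1\otimes\cdots\otimes b_n\rangle$. Expand $G$ in the product of orthonormal eigenbases of the $\Sigma_i$, with coefficients $G_\alpha$ and eigenvalues $\Lambda_\alpha$. Let $\alpha_i=0$ correspond to $v_i$, and let $|\alpha|$ count the nonzero indices. Then
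$$Z:=\mathbf E|F|^2=\sum_\alpha\Lambda_\alpha|G_\alpha|^2\ge\Lambda_0e^{-2\kappa}\|G\|^2.$$
Consider the probability distribution $\nu(\alpha)=\Lambda_\alpha|G_\alpha|^2/Z$. By (3) we have $4^{|\alpha|}\Lambda_\alpha\le\Lambda_0$, so $\mathbf E_\nu4^{|\alpha|}\le e^{2\kappa}$. Jensen's inequality gives $\mathbf E_\nu|\alpha|\le2\kappa$.

*The error in each coordinate.* Let $W_i^\perp$ be the part of $W_i$ orthogonal to $v_i$. Put $s_i=\|W_i^\perp\|^2/\|W_i\|^2$, with $s_i=1$ if $W_i=0$. We have $F=\langle W_i,b_i\rangle$, and $W_i$ does not depend on $b_i$. Averaging over $b_i$ first and using (3),
$$\mathbf E\big[|F|^2s_i\big]\le4\,\mathbf E\|W_i^\perp\|^2\le64\sum_{\alpha:\alpha_i\ne0}\Lambda_\alpha|G_\alpha|^2.$$
The second inequality holds because $\mathbf E\|W_i^\perp\|^2$ equals the displayed sum with the $i$th eigenvalue omitted from each $\Lambda_\alpha$, and that eigenvalue is at least $1/16$.

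Summing over $i$ gives $\mathbf E[|F|^2\sum_is_i]\le128\kappa Z$. So the event $\mathcal E=\{\sum_is_i\le256\kappa\}$ satisfies $\mathbf E[|F|^21_{\mathcal E}]\ge Z/2$.

On $\mathcal E$ the output is good. Indeed, if $W_i\ne0$ then $W_i/\|W_i\|$ is within squared distance $2s_i$ of a unimodular multiple of $v_i$. Rounding its values to the unit circle at most doubles the distance pointwise. Coordinate $i$ thus contributes at most $8s_i$ to $\mathrm{dist}(v',v)^2$, and this is also true if $W_i=0$. Hence $\mathrm{dist}(v',v)^2\le2048\kappa$.

*The probability of $\mathcal E$.* For $i\notin J$ we have $\langle1,b_i\rangle=1$. So $F$ is a polynomial of degree at most $d+|J|\le2d$ in the underlying real Gaussians. Gaussian hypercontractivity [O'D14, Chapter 11] gives $\mathbf E|F|^4\le9^{2d}Z^2$. By Cauchy–Schwarz, $\mathcal E$ has probability at least $9^{-2d}/4$ under the shifted distribution.

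The density of the shifted distribution relative to the original one has second moment $e^{O(d)}$, because the shift has squared norm $O(d)$. Another application of Cauchy–Schwarz shows that $\mathcal E$ has probability $e^{-O(d)}$ under the original distribution. □

## 4 Learning under bounded total correlation

In Sections 4.1–4.3 we assume that $\mathcal D$ is $(C,\eta)$-dominated by a known, smoothed $\Pi$. Here $\eta=c\epsilon/k$ for a small absolute constant $c$. Put
$$\gamma=20\eta,\qquad\ell=\lceil1/\gamma\rceil,\qquad\kappa=\ln(4C/\gamma),\qquad r_0=\sqrt{2048\kappa}.$$
Then choose, in order, $d_0=O(\kappa)$, a radius $r\ge r_0$ with $r^2=O(\kappa)$, and $d_1\ge d_0$ with $d_1=O(\ell^2\kappa)$, so that
$$2^{-d_0}e^{4r_0^2}\le\frac\eta C,\qquad16^{d_0}e^{-r^2/8}\le\frac{\gamma^2}{8C},\qquad2^{-d_1}e^{4(4\ell r)^2}\le\frac\eta C.\tag{4}$$
In particular $d_1\ge(4\ell r)^2$.

### 4.1 Building the list

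Apply Lemma 2.5 to the basis functions of order $2d_1$, with a sufficiently large $B=N^{O(d_1)}$. Let $\mu=\mu_0+\mu_1$ be the resulting measure, split as in the proof of that lemma. Part (b) gives
$$\mu(|p|^2)\le3C\quad\text{whenever }p\text{ has order }d_1\text{ and }\|p\|\le1.\tag{5}$$
We also have, for every phase $v$,
$$\mu(|v-v^{\le d_0}|)\le7\eta\ \text{ if }\mathrm{len}(v)\le r_0,\qquad\mu(|v-v^{\le d_1}|)\le7\eta\ \text{ if }\mathrm{len}(v)\le4\ell r.\tag{6}$$
To see this, let $P$ be the truncation in question. Proposition 2.2(b) and (4) give $\|P-v\|\le\eta/C$. Put $q=(|P|^2-1)/2$. Then $|P|\le1+q$ and $\|q\|_1\le\|P-v\|$, so Lemma 2.5(c) applies.

Define the *score* of a phase $u$ by
$$\mathrm{score}(u)=\max\big\{\mu(\min\{1,\mathrm{Re}(up)\}):\ p\text{ of order }d_0,\ \|p\|\le1\big\}.$$
The objective is concave in $p$. By sampling and convex optimization, the score can be estimated to within $\eta$ in time $N^{O(d_0)}$. Say that $u$ *passes* if its estimated score is at least $\gamma-8\eta$.

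For a phase $z$, let $G_z=\sum_\chi\overline{\mu(z\chi)}\,\chi$, where the sum is over the basis functions of order $d_1$. Thus $\langle G_z,p\rangle=\overline{\mu(zp)}$ for every $p$ of order $d_1$. By (5), $\|G_z\|\le\sqrt{3C}$.

> Start with $\mathcal L=\{1\}$. While some multiset of $2\ell$ members of $\mathcal L$ is unprocessed, process it as follows.
>
> 1. Let $z$ be its product. By sampling, find $\widetilde G_z$ of order $d_1$ with $\|\widetilde G_z-G_z\|\le\eta$.
> 2. If $\widetilde G_z\neq 0$, run Theorem 3.1 on it independently $N^{O(d_1)}$ times.
> 3. For each output $v'$, add $zv'$ to $\mathcal L$ if it passes and has distance more than $r$ from every current member.

**Lemma 4.1** *Every phase within distance $r_0$ of a phase $u^*$ with $|\mu(u^*)|\ge\gamma$ passes. Also, $|\mathcal L|\le8C/\gamma^2$ throughout, so the construction takes time $N^{O(d_1)}$.*

**Proof:** Let $u$ be within $r_0$ of $u^*$. After multiplying $u^*$ by a constant, we can write $u^*=uv$ with $\mathrm{len}(v)\le r_0$ and $\mu(uv)\ge\gamma$. For $p=v^{\le d_0}$ we have $\min\{1,\mathrm{Re}(up)\}\ge\mathrm{Re}(uv)-|v-p|$. By (6), the score of $u$ is at least $\gamma-7\eta$, so $u$ passes.

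Every $u\in\mathcal L$, including $1$, has score at least $\gamma-9\eta$. Let $p_u$ be a maximizer. The integrand is at most $1$, so $\mu_1$ contributes at most $\eta$. Hence $\mathrm{Re}\,\mu_0(up_u)\ge\gamma-10\eta=\gamma/2$.

Write $L=|\mathcal L|$ and sum over the list. Cauchy–Schwarz, the bound $\mu_0\le C\Pi$, Proposition 2.2(a) and (4) give
$$\frac{L^2\gamma^2}4\le C\Big\|\sum_{u\in\mathcal L}up_u\Big\|^2\le C\Big(L+L^2\frac{\gamma^2}{8C}\Big).$$
Therefore $L\le8C/\gamma^2$. At most $L^{2\ell}=e^{O(\ell\kappa)}$ multisets are processed. □

### 4.2 The list covers the relevant frequencies

Fix a threshold function. It has a representation with integer weights of size $2^{O(N\log N)}$ whose linear form never vanishes [MTT61]. After scaling, it is $\mathrm{sgn}\,\theta(x)$, where
$$\theta(x)=\sum_i\theta_i(x_i),\qquad\sum_i\max|\theta_i|\le\tfrac1{10},\qquad|\theta(x)|\ge\tfrac1W,\qquad W=2^{O(N\log N)}.$$
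Let $Q(m)$ be the largest value of $\mu(\theta\in I)$ over closed intervals $I$ of length $1/m$. Let $M$ be the least positive integer for which $Q(M)<8\gamma$ or $M\ge W/\gamma$. Since $Q(1)=\mu(\mathcal X)$, we have $M\ge2$.

**Lemma 4.2** *There are trigonometric polynomials $A^{+}$ and $A^{-}$, with frequencies $|s|<M$, such that $|A^+|^2+|A^-|^2=1$ on $\mathbb R$ and the function $F=|A^+|^2-|A^-|^2$ satisfies*
$$\mu\big(|F(\theta)-\mathrm{sgn}\,\theta|\big)=O(\gamma).$$

**Proof:** Let $F$ be the convolution of $\mathrm{sgn}(\sin t)$ with the Jackson kernel. This kernel is the probability density on $[-\pi,\pi]$ proportional to $(\sin(Mt/2)/\sin(t/2))^4$. It has degree $2M-2$, and its mass outside $(-a,a)$ is $O((Ma)^{-3})$. Therefore $|F|\le1$, and
$$|F(t)-\mathrm{sgn}\,t|=O\big(\min\{1,(M|t|)^{-3}\}\big)\qquad\text{for }0<|t|\le\tfrac1{10}.$$
If $Q(M)<8\gamma$, summing this over consecutive intervals of length $1/M$ gives error $O(\gamma)$. Otherwise $M|\theta|\ge1/\gamma$ everywhere, and the error is again $O(\gamma)$.

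The Fejér–Riesz theorem says that a nonnegative trigonometric polynomial of degree at most $D$ is the squared modulus of one with frequencies in $\{0,\dots,D\}$. Apply it to $(1\pm F)/2$, and multiply the results by $e(-(M-1)t)$ to obtain $A^\pm$. □

**Lemma 4.3** *With high probability, for every integer $t$ with $|t|\le2M-2$, the phase $e(t\theta)$ is within distance $4\ell r$ of a product of $2\ell$ members of $\mathcal L$ or their conjugates.*

**Proof:** Let $S=\{s\ge1:|\mu(e(s\theta))|\ge\gamma\}$. Since $|\theta|\le1/10$, we have $1\in S$.

*$S$ is dense below $M$.* Let $1\le m<M$. Some interval $I$ of length $1/m$ has $\mu(\theta\in I)\ge8\gamma$. Let $a$ be its center, and consider
$$\Big|\frac1{m+1}\sum_{s=0}^me(s(\theta-a))\Big|^2.$$
This is at least $\cos^2(1/4)\ge7/8$ when $\theta\in I$, so its $\mu$-integral is at least $7\gamma$. As a trigonometric polynomial in $\theta-a$, it has frequencies in $[-m,m]$. Its coefficients are nonnegative, sum to $1$, and are each at most $1/(m+1)$. Hence
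$$7\gamma\le\gamma+\frac{1+2|S\cap[1,m]|}{m+1}.$$
Since $1\in S$, it follows that $|S\cap[1,m]|\ge\gamma m$.

Mann's theorem [Man42] has the following standard consequence. If a set of positive integers contains at least $\gamma m$ elements of $[1,m]$ for every $m$, then every positive integer is a sum of at most $\lceil1/\gamma\rceil$ of its elements, with repetition allowed. Applying this to $S\cup\{M,M+1,\dots\}$ gives:
$$\text{every integer in }[0,M-1]\text{ is a sum of at most }\ell\text{ elements of }S.\tag{7}$$

*The algorithm reaches all of $S$ below $M$.* Consider a processed product $z$ and an integer $1\le s<M$ for which $\widetilde G_z$ and $v=e(s\theta)\bar z$ satisfy the hypotheses of Theorem 3.1 with $d=d_1$. The runs in Step 2 use fresh randomness, and $\log M\le\mathrm{poly}(N/\gamma)$. So with enough repetitions, a union bound shows that for all such pairs some output lies within $r_0$ of $v$. Assume this event holds.

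We claim that for every $s\in S$ with $s<M$, the phase $e(s\theta)$ is within $2r$ of the final list. We use induction on $s$. The case $s=1$ holds because $\mathrm{len}(e(\theta))\le1/10$.

For $s\ge2$, apply (7) to $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. This writes $s$ as a sum of at most $2\ell$ elements of $S$, all smaller than $s$. By induction, and because $1\in\mathcal L$, some processed product $z$ satisfies $e(s\theta)=zv$ with $\mathrm{len}(v)\le4\ell r$. By (6),
$$|\langle\widetilde G_z,v\rangle|\ge|\mu(zv^{\le d_1})|-\eta\ge\gamma-8\eta\ge\gamma/2.$$
Since $\|\widetilde G_z\|\le2C$, this is at least $e^{-\kappa}\|\widetilde G_z\|$. So some candidate $zv'$ lies within $r_0$ of $e(s\theta)$. By Lemma 4.1 the candidate passes. It is either added to $\mathcal L$ or within $r$ of a member, which proves the claim.

Finally, $|t|$ is a sum of two integers in $[0,M-1]$. The lemma follows from (7) and the claim. □

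### 4.3 Regression

**Theorem 4.4** *There is an absolute constant $c>0$ with the following property. If $\mathcal D$ is $(C,c\epsilon/k)$-dominated by a known product distribution, then $\mathcal C_k$ can be agnostically learned using time and examples*
$$N^{O(k^4\epsilon^{-2}\log(Ck/\epsilon))}.$$

**Proof:** Smooth $\Pi$, which at most doubles $C$, and construct $\mathcal L$. Let $\mathcal Z$ consist of all products of $2\ell k$ members of $\mathcal L$ or their conjugates. Set $R=4\ell kr$ and $\xi=\eta/(3\cdot2^kC)$. Let $K$ and $d$ be as in Theorem 2.3, increasing $d$ to at least $d_1$ and $\log K$ if necessary. Since $\log|\mathcal Z|=O(\ell k\kappa)$,
$$d=O(\ell^2k^2\kappa)=O\big(k^4\epsilon^{-2}\log(Ck/\epsilon)\big).$$

The features are $\mathrm{Re}(z\overline{z'})\chi$ and $\mathrm{Im}(z\overline{z'})\chi$, where $z,z'\in\mathcal Z$ and $\chi$ is a basis function of order $2d$. There are $N^{O(d)}$ of them. Apply Lemma 2.5 afresh to $\mathcal D$ and these features, with a sufficiently large $B=N^{O(d)}$. This gives a set $\mathcal Q$ and a weight function $\omega'$.

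By linear programming on a sample, find $\widehat P\in\mathcal Q$ minimizing $\mathbf E[\omega'(\boldsymbol x)|\widehat P(\boldsymbol x)-\boldsymbol y|]$ to within $\eta$. Output $\mathrm{sgn}(\widehat P-a)$, where $a\in[-1,1]$ minimizes the error on a fresh sample. All of this takes time $N^{O(d)}$.

For the analysis, let $f=f_0(\mathrm{sgn}\,\theta^1,\dots,\mathrm{sgn}\,\theta^k)$ be optimal in $\mathcal C_k$. Apply Section 4.2 to each $\theta^j$, obtaining $M_j$, $A_j^\pm$ and $F_j$. For $b\in\{-1,1\}^k$ define
$$A_b=\prod_jA_j^{b_j}(\theta^j),\qquad\tilde f=\sum_bf_0(b)|A_b|^2.$$
At each $x$, the numbers $|A_b|^2$ form the distribution of independent signs with means $F_j(\theta^j)$. Hence $|\tilde f|\le1$, and a union bound gives $|f-\tilde f|\le\sum_j|F_j(\theta^j)-\mathrm{sgn}\,\theta^j|$. By Lemma 4.2 and Lemma 2.5(a),
$$\mathcal D(|f-\tilde f|)=O(k\gamma).$$

Lemma 4.3 verifies the hypothesis of Theorem 2.3 for $\theta=(\theta^1,\dots,\theta^k)$. So each $A_b$ is within $\xi$, in $L^2(\Pi)$, of a function $p_b=\sum_{z\in\mathcal Z}zp_{b,z}$, where each $p_{b,z}$ has order $d$ and norm at most $K$. Put
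$$P=\sum_bf_0(b)|p_b|^2,\qquad q=\sum_b|p_b|^2-1.$$
Both functions are combinations of the features with coefficients of size $N^{O(d)}$, so both lie in $\mathcal Q$. Also $|P|\le1+q$. Since $\||p_b|^2-|A_b|^2\|_1\le3\xi$, we have $\|P-\tilde f\|_1\le\eta/C$ and $\|q\|_1\le\eta/C$.

Lemma 2.5(c) now gives $\mathcal D(\omega'|P-\tilde f|)\le7\eta$. By the triangle inequality,
$$\mathbf E\big[\omega'(\boldsymbol x)|P(\boldsymbol x)-\boldsymbol y|\big]\le2\,\mathrm{Opt}+O(k\gamma),$$
and so the same bound holds for $\widehat P$.

We finish as in [KKMS05]. For a uniformly random $a\in[-1,1]$, the prediction $\mathrm{sgn}(\widehat P(x)-a)$ differs from $y$ with probability at most $|\widehat P(x)-y|/2$. The filter discarded mass at most $2\eta$. So the best threshold has error $\mathrm{Opt}+O(k\gamma)$, and so does the empirically best one. This is at most $\mathrm{Opt}+\epsilon$ when $c$ is small enough. □

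### 4.4 From total correlation to domination

**Theorem 4.5** *Given $\tau$, one can agnostically learn $\mathcal C_k$ under every unknown distribution $\mathcal D$ with $\mathrm{TC}(\mathcal D)\le\tau$, using time and examples $N^{O(k^5(\tau+1)/\epsilon^3)}$.*

**Proof:** Let $\Pi^*=\prod_i\pi_i^*$ be the product of the marginals of $\mathcal D$. The negative part of $\ln(\mathcal D/\Pi^*)$ has $\mathcal D$-expectation at most $1/e$. Its positive part therefore has expectation at most $\tau+1$. By Markov's inequality, for every $\eta>0$,
$$\mathcal D\text{ is }(e^{(\tau+1)/\eta},\eta)\text{-dominated by }\Pi^*.\tag{8}$$

Estimate every $\pi_i^*(a)$ to within $1/N^2$, and smooth the empirical marginals to obtain $\Pi$. Then $\pi_i\ge(1-1/N)\pi_i^*$, so $\Pi^*\le2\Pi$. Apply Theorem 4.4 with $\eta=c\epsilon/k$ and $C=2e^{(\tau+1)/\eta}$. □

## 5 Extensions and limitations

### 5.1 Multiplicative error

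Reweighting by a factor of $1/\epsilon$ adds only $\ln(1/\epsilon)$ to $\ln C$. This lets us combine Theorem 4.5 with boosting. The argument below follows Feldman's agnostic boosting [Fel10]. Boosting is used for the same purpose in the continuous setting in [DKM26, DIKM26]. On the uniform cube, robust learners for a single threshold function that are efficient for small $\epsilon$ appear in [CKSV25, Nea26].

**Theorem 5.1** *Suppose $\mathcal D\le C\Pi$ for an unknown product distribution $\Pi$, and let $\alpha\in(0,1)$. One can find a hypothesis of error at most $(1+\alpha)\mathrm{Opt}+\epsilon$ in time $N^{O(k^5\alpha^{-3}\log(C/\epsilon))}$.*

**Proof:** Let $\beta=\alpha/8$ and $\zeta=\epsilon/6$, and let $f\in\mathcal C_k$ be optimal. We maintain $H:\mathcal X\to[-1,1]$, initially zero, and eventually output $\mathrm{sgn}\,H$. With expectations over labeled examples, write
$$\rho=\mathrm{err}(\mathrm{sgn}\,H),\qquad m=\mathbf E[1-\boldsymbol yH],\qquad\Delta(g)=\mathbf E[(\boldsymbol y-H)g].$$
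By estimating $m$, we can certify either $m\le\epsilon$ or $m\ge\epsilon/2$. In the first case $\rho\le m\le\epsilon$, and we stop.

In the second case, accept each example with probability $(1-yH(x))/2$. The accepted examples have marginal at most $(4C/\epsilon)\Pi$, so their total correlation is at most $\ln(4C/\epsilon)$. On them, the correlation of a function $g$ with the label is $\Delta(g)/m$. Theorem 4.5 with accuracy $\beta$ therefore returns $g$ with $\Delta(g)\ge\Delta(f)-2\beta m$.

Estimate $\Delta$ for the three functions $g$ and $\pm\mathrm{sgn}\,H$. If one is certified to have $\Delta\ge\zeta$, add $\zeta$ times that function to $H$, clip to $[-1,1]$, and repeat. This lowers $\mathbf E(\boldsymbol y-H)^2$ by at least $\zeta^2$, so it happens at most $1/\zeta^2$ times.

Otherwise all three have $\Delta\le2\zeta$, and we stop. Since $\Delta(\mathrm{sgn}\,H)=1-2\rho-\mathbf E|H|$,
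$$m\le2\rho+1-\mathbf E|H|\le4\rho+2\zeta,$$
and
$$2(\rho-\mathrm{Opt})\le\Delta(f)-\Delta(\mathrm{sgn}\,H)\le4\zeta+2\beta m.$$
Together these give $(1-4\beta)\rho\le\mathrm{Opt}+3\zeta$, so $\rho\le(1+\alpha)\mathrm{Opt}+\epsilon$. □

### 5.2 Real-valued attributes

For a distribution on $\mathbb R^n$, total correlation is again the divergence from the product $\Pi^*$ of the marginals. We discretize by sample quantiles, as in Harms and Yoshida [HY22].

**Theorem 5.2** *Under every distribution on $\mathbb R^n$ with total correlation at most $\tau$, functions of $k$ halfspaces can be agnostically learned in time $\big(nk\,e^{(\tau+1)/\epsilon}\big)^{O(k^5(\tau+1)/\epsilon^3)}$.*

**Proof:** Let $\eta=\epsilon/4$, $C=e^{(\tau+1)/\eta}$ and $\zeta=\eta/(Ckn)$. Draw $\mathrm{poly}(n/\zeta)$ unlabeled examples. Partition each axis into the sampled values and the open intervals that remain. With high probability, every open interval has marginal mass at most $\zeta$.

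From each cell of positive mass, draw a representative according to the marginal conditioned on that cell. Let $\boldsymbol x\sim\Pi^*$, and replace its coordinates by their representatives one at a time. With the other coordinates fixed, a halfspace can change value only if the current coordinate lies in the open interval containing the threshold. This has probability at most $\zeta$.

So for some fixed choice of representatives, the replacement changes a given function of $k$ halfspaces with $\Pi^*$-probability at most $kn\zeta$. By (8), the $\mathcal D$-probability is at most $\eta+Ckn\zeta=\epsilon/2$. The new function belongs to $\mathcal C_k$ on the finite space of cells. Discretizing does not increase total correlation, by the data processing inequality. Apply Theorem 4.5 with accuracy $\epsilon/2$. □

### 5.3 Polynomial approximation alone does not suffice

**Proposition 5.3** *For odd $n$, there is a distribution $\mathcal D$ on $\{-1,1\}^n$ with density $O(\sqrt n)$ relative to uniform, under which every polynomial of degree $d\le n^{1/20}$ has $L_1$ distance at least $1/2-o(1)$ from majority.*

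**Proof:** Choose an odd integer $t$ with $|t|\le\sqrt n$, with probability proportional to $1/|t|$. Then choose $x$ uniformly subject to $\sum_ix_i=t$. Each such layer has uniform measure $\Omega(1/\sqrt n)$, which gives the density bound.

By symmetrization, it suffices to consider a univariate polynomial $p(t)$ with error at most $1$, so that $\mathbf E|p|\le2$. Let $B$ be the maximum of $|p|$ on $[-\sqrt n,\sqrt n]$. Markov's inequality for polynomials gives $|p'|\le d^2B/\sqrt n$ there. So $|p|\ge B/2$ on a subinterval of length $\sqrt n/(2d^2)$. That subinterval has mass $\Omega(1/(d^2\log n))$, and hence $B=O(d^2\log n)$.

It follows that $p$ varies by $O(d^4n^{-1/4}\log n)=o(1)$ on $|t|\le n^{1/4}$. These layers carry mass $1/2-o(1)$, split equally between the two signs. □

## 6 Conclusions

Functions of a few threshold functions can be agnostically learned under arbitrary dependence among the attributes, with an exponent linear in the total correlation. All the structure the algorithm needs is found from unlabeled examples, in the form of a short list of phases.

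Two questions remain open. First, can the running time be improved to $N^{\mathrm{poly}(k/\epsilon)}2^{O_{k,\epsilon}(\tau)}$ on arbitrary product spaces? Second, does the theorem extend to polynomial threshold functions? Our proof uses the fact that $e(s\theta)$ factors over the attributes, and this fails already in degree two.
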